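# Interaction order sets the capacity of Hopfield networks for exact generalization on random features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network trained on superpositions of random features can turn unseen superpositions into fixed points. We determine how many features allow this when the couplings are arbitrary and the interactions have any fixed order $p$, with no self-couplings or hidden neurons. Each example on $N$ neurons mixes an odd number $L\le N$ of $D$ binary features with coefficients $\pm1$. We assume that $L=D$ or $L\le D/2$, and that $L$ is bounded or at least a power of $N$. We find the capacity up to logarithmic factors and, above capacity, the smallest possible fraction of unstable neurons up to constants. No pairwise network can stabilize almost all examples once $LD\gg N$, whatever its learning rule. For $L=D$ and even $p$ the capacity is $N^{p/(p+2)}$ features, so no finite order reaches an extensive latent dimension. Below capacity, every network of order $p$ that stores a large enough training set of polynomial size generalizes.

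---

The theory of the Hopfield model [1] has two notions of capacity. One asks how many memories a given learning rule can store [2]. The other, due to Cover and Gardner [3, 4], asks how many can be stored by the best possible couplings. For independent memories both are essentially linear in the number $N$ of neurons, and they grow as $N^{p-1}$ with interactions of order $p$ [5, 6].

Correlated memories raise a further question. When the examples are superpositions of $D$ random features, the Hebb rule can make the features attractors [7]. Kalaj et al. [8] discovered that it can also make *unseen* examples attractors. From simulations and a signal-to-noise argument, they found that this lasts up to $D\sim N$ for sparse superpositions and up to $D\sim\sqrt N$ for dense ones. Training by pseudo-likelihood enlarges the generalization phase in simulations [9]. On the rigorous side, Gayrard [10] proved the stability of mixtures of a fixed number of stored patterns, for Hebbian networks of every order. Murray et al. [11] bounded the number of samples needed to learn a set of configurations that a pairwise network is able to store.

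These works leave open whether the limits found in [8] belong to the Hebb rule or to the network, and how far higher-order interactions can move them. Here we answer both questions for exact stability, with an upper bound valid for all couplings and a network that attains it.

***Model.*** The data are those of [8]. The matrix $F\in\{\pm1\}^{N\times D}$ has independent uniform entries, rows $F_i$, and columns $f_a$ called *features*. An *example* is
$$\xi(c)=\operatorname{sign}(Fc),$$
where $c$ is uniform among the vectors of $\{0,\pm1\}^D$ with exactly $L$ nonzero entries. Throughout, $L$ is odd, $L\le N$, and either $L=D$ (the *dense* case) or $L\le D/2$ (the *diluted* case).

A *network of order* $p\ge2$ updates $s_i\leftarrow\operatorname{sign}h_i(s)$, where the local field $h_i$ is a real polynomial of degree at most $p-1$ in $(s_j)_{j\ne i}$. Its coefficients need not be symmetric and may depend on $F$ in any way. Every learning rule is therefore covered, with any amount of data. So is every energy $\mathcal H$ of degree at most $p$, through $h_i=\mathcal H|_{s_i=-1}-\mathcal H|_{s_i=1}$.

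Neuron $i$ is *unstable* at $s$ if $s_ih_i(s)\le0$, and $s$ is a *fixed point* if no neuron is unstable. The *error* $\varepsilon(h)$ is the fraction of unstable neurons at $\xi(c)$, averaged over $c$. A network *generalizes* if a fraction $1-o(1)$ of the examples are fixed points as $N\to\infty$.

***Generalization capacity.*** One parameter governs the problem. Put $q=\lfloor p/2\rfloor$ and $\rho=L/N$, and define
$$\Lambda=\min_{1\le r\le q}\Big[L\rho^{\,r}+(D-L)\rho^{\,2(q-r)+1}\Big],\qquad \varepsilon_*=\min\Big\{1,\sqrt{\Lambda/L}\Big\}.\tag{1}$$
Our main result is that no couplings can generalize when $\Lambda$ is large.

**Theorem 1.** *Fix $p\ge2$ and $\gamma>0$, and suppose that $L\ge N^\gamma$ or $L\le1/\gamma$. There are $C,\delta>0$, depending only on $p$ and $\gamma$, such that if $\Lambda\ge C$, the following holds with probability $1-o(1)$ over $F$. For every network of order $p$, at least a fraction $\delta$ of the examples have at least $\delta N\varepsilon_*$ unstable neurons. In particular $\varepsilon(h)\ge\delta^2\varepsilon_*$.*

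This error is attained by a network that has an energy function.

**Theorem 2.** *For every $p\ge2$ there is an explicit energy of degree at most $p$, built from $F$, such that*
$$\mathbb E_F\,\varepsilon(h)\le C\varepsilon_*,\qquad \mathbb P_{F,c}\big(\xi(c)\text{ is not a fixed point}\big)\le CN e^{-\delta\Lambda^{-1/(2q)}},$$
*where $C,\delta>0$ depend only on $p$. The second bound also holds for the probability that one parallel update fails to restore $\xi(c)$ after a prescribed set of at most $\sqrt{NL}$ neurons is flipped.*

Knowledge of $F$ can be replaced by a training set. We say that a network *stores* a set of examples if all of them are fixed points.

**Corollary 3.** *Draw $P$ independent training examples. Each of the following holds with probability $1-o(1)$.*

*(i) Let $\Lambda\le(\log N)^{-p-1}$ and $P=\lceil N^p\log^2N\rceil$. Then some energy of degree at most $p$ stores the training set, and linear programming finds one. Every network of order $p$ that stores the training set generalizes.*

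*(ii) Under the hypotheses of Theorem 1, with $\Lambda\ge C$, no network of order $p$ stores $P=\lceil N^{p-1}\varepsilon_*^{-1}\log^2N\rceil$ training examples.*

The largest number of features that permits generalization is thus given by $\Lambda\approx1$. Up to logarithmic factors, it is as follows.

| Coefficients | $p=2,3$ | $p=4,5$ | $p=2q,\ 2q+1$ |
|---|---|---|---|
| $L$ bounded | $N$ | $N^3$ | $N^{2q-1}$ |
| $L\approx N^\lambda$, $0<\lambda<\frac12$ | $N/L$ | $(N/L)^3$ | $(N/L)^{2q-1}$ |
| $L=D$ | $N^{1/2}$ | $N^{2/3}$ | $N^{q/(q+1)}$ |

For pairwise networks $\Lambda=LD/N$, which is the square of the first crosstalk term in [8]. The scalings found there for the Hebb rule therefore limit every pairwise network. Stability in the first row is essentially the result of [10].

For dense examples, higher orders help much less than the storage capacity $N^{p-1}$ suggests. If $L=D=\alpha_DN$ with $\alpha_D\le1$ fixed, the optimal error is of order $\alpha_D^{q/2}$, which is positive at every finite order.

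***Signal-to-noise analysis.*** The overlap of an example with $f_a$, suitably rescaled, equals $c_a+z_a$, where the noise $z_a$ has size $\sqrt\rho$. A network of order $p$ can pass each overlap through an odd polynomial $g$ of degree $2q-1$. This produces the field
$$h_i=F_i\cdot c+\sum_aF_{ia}\big[g(c_a+z_a)-c_a\big].$$
The signal $F_i\cdot c$ is an odd integer, so stability requires the sum to be small compared with $1$.

To suppress the noise, $g$ should be flat at $\pm1$ and at $0$. If $g(x)\mp1$ vanishes to order $r$ at $\pm1$, the remaining degree lets $g$ vanish to order $2(q-r)+1$ at $0$. The $L$ active and $D-L$ inactive features then contribute the two terms of (1). Appendix A turns this computation into a proof of Theorem 2.

***Arbitrary couplings.*** A general network has about $N^{p-1}$ free parameters per neuron, and it could try to cancel the noise, which is a deterministic function of $c$. The proof of Theorem 1 rules this out in three steps.

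First, we reduce the problem to one neuron $i$ and to the examples on which $F_i\cdot c$ is close to zero (Appendix B).

Second, we show that the first two moments of every field are nearly unchanged if each $\xi_j$ is replaced by a polynomial in $F_j\cdot c$ plus independent noise (Appendix C). The idea that the high-degree part of a nonlinearity acts as noise comes from the theory of random features [12, 13]. We need a version that is uniform over polynomials in the neurons, holds on a single level set of $F_i\cdot c$, and also bounds fourth moments.

Third, we flip coefficients until $F_i\cdot c$ changes sign (Appendix D). Along the segment joining two consecutive inputs, the field is a polynomial in one variable. When $\Lambda$ is large, many of its derivatives are small at the midpoint and the endpoints. Hermite interpolation then forces it to be almost constant, so it cannot follow the sign of $\xi_i$.

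***Discussion.*** On dense data, the obstruction to exact generalization lies in the architecture. Better training can improve constants and logarithms, but at a given order it cannot change the exponent. Hidden threshold units do change it. By Appendix A, rounding the overlaps recovers $c$ once $N\gg L\log D$, which allows $D$ up to nearly $N/\log N$ in the dense case. Such units were used for a related purpose in [14]. Theorem 1 shows that visible interactions of bounded order cannot replace them.

Our bounds concern the stability of the examples themselves. They do not bound the distance to the nearest fixed point, which is what the simulations in [8, 9] probe. For unrestricted couplings that distance alone is uninformative. With $N$ even and $J_{ij}=-1$, every balanced configuration is a fixed point, and a typical example is $O(\sqrt N)$ flips away from one.

Several questions remain. Theorem 1 shows failure on a constant fraction of the examples, and we do not prove failure on almost all of them. It does not cover $D/2<L<D$, or unbounded $L=N^{o(1)}$. We have not optimized the logarithmic factors or the number of training examples.

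## Appendix A: The optimal network

In all appendices $k=2q-1$. The constants $C,\delta>0$ depend only on $p$ and, where it is present, $\gamma$. They may change from line to line. We write $\|\cdot\|_m$ for the $L^m$ norm of a random variable.

Let $r$ attain the minimum in (1), and let
$$g(x)\propto\int_0^xy^{2(q-r)}(1-y^2)^{r-1}\,dy,\qquad g(1)=1 .$$
This polynomial is odd and has degree $k$. Let $\kappa\ge\delta/\sqrt L$ be the probability that $L-1$ independent signs sum to zero. For fixed $c$ we have $\mathbb E[F_{ja}\xi_j]=\kappa c_a$.

Put $\tau=1/(\kappa N)$ and choose a polynomial $G$ of degree $2q$ with $G(x+\tau)-G(x-\tau)=g(x)$. The energy $\mathcal H(s)=-\sum_aG(\tau f_a\cdot s)$ has the fields
$$h_i(s)=\sum_aF_{ia}\,g(u_a),\qquad u_a=\tau\sum_{j\ne i}F_{ja}s_j .$$

**Proof of Theorem 2.** Fix $c$ and $i$, and let $s$ be $\xi(c)$ with the prescribed set, possibly empty, flipped. The summands of $u_a$ are independent and bounded by $\tau$, and $z_a=u_a-c_a$ has $|\mathbb Ez_a|\le3\sqrt\rho$. Hoeffding's inequality gives $\|z_a\|_m\le C\sqrt{m\rho}$.

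Put $\eta_a=g(u_a)-c_a$. Then $|\eta_a|\le C(|z_a|^\nu+|z_a|^k)$, where $\nu=r$ if $c_a\ne0$ and $\nu=2(q-r)+1$ otherwise. Since $\rho\le1$, Minkowski's inequality gives
$$\big\||\eta|\big\|_m\le C\sqrt\Lambda\,m^{k/2}\qquad(m\ge2).$$

We have $h_i(s)=F_i\cdot c+F_i\cdot\eta$, and $\eta$ is independent of $F_i$. Khintchine's inequality gives $\|F_i\cdot\eta\|_m\le C\sqrt\Lambda\,m^q$. Optimizing Markov's inequality over $m$, we obtain
$$\mathbb P(|F_i\cdot\eta|\ge1)\le Ce^{-\delta\Lambda^{-1/(2q)}}.$$
Since $|F_i\cdot c|\ge1$, a union bound over $i$ proves the claims on fixed points and on restoration.

For the error, condition on $\eta$ with $|\eta|\le\sqrt L/2$ and on $F_i\cdot c=\sigma$. Then $F_i\cdot\eta$ has mean $\sigma(c\cdot\eta)/L$, of modulus at most $|\sigma|/2$. Its variance is at most $2|\eta|^2$, by the formula for sampling without replacement. Each value of $\sigma$ has probability at most $C/\sqrt L$. Given $\eta$, neuron $i$ is therefore unstable with probability at most
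$$\frac C{\sqrt L}\sum_{\sigma\text{ odd}}\min\Big\{1,\frac{8|\eta|^2}{\sigma^2}\Big\}\le\frac{C|\eta|}{\sqrt L}.$$
This bound is trivial when $|\eta|>\sqrt L/2$. Averaging over $\eta$ gives $\mathbb E\,\varepsilon(h)\le C\sqrt{\Lambda/L}$. ∎

## Appendix B: Reduction to a single neuron

We take all polynomials in $s$ to be multilinear. Given $h_i$, the polynomial $Q(s)=h_i(s)-h_i(-s)$ has degree at most $k$. If $h_i$ makes neuron $i$ stable at both $\xi(c)$ and $\xi(-c)=-\xi(c)$, so does $Q$. On any event invariant under $c\mapsto-c$, the error of $h_i$ is thus at least half the error of $Q$. It suffices to study fields $Q$ of degree at most $k$.

### 1. Bounded $L$

Taking $r=1$ in (1) gives $\Lambda\le L^2/N+D\rho^k$. Hence $D\ge C_1N^k$, where $C_1$ is as large as we wish.

Fix all rows except $F_i$. The sets $\{c:Q(\xi(c))>0\}$ come from a vector space of dimension at most $N^k$, so their VC dimension is at most $N^k$. Under any probability measure, a class of VC dimension $d$ has an $L^1$ net of radius $1/10$ and size at most $e(d+1)(20e)^d$ [15].

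View a member of this net as a $\pm1$-valued function $H(c)$. As a function of $F_i$, the agreement $\mathbb P_c(H=\xi_i)$ has mean $1/2$, and it changes by at most $L/D$ when one entry is flipped. By McDiarmid's inequality it exceeds $0.6$ with probability at most $e^{-D/(50L^2)}$.

A union bound over the net and over $i$ shows that, with probability $1-o(1)$, every $Q$ has error at least $0.3$ at every neuron. So $\varepsilon(h)\ge0.15$ for every network, and at least $7\%$ of the examples have at least $0.07N$ unstable neurons. This proves Theorem 1 for bounded $L$.

From here to the end of Appendix D, $L\ge N^\gamma$ and $N$ is large.

### 2. A common form for dense and diluted data

In the diluted case put $(n,b)=(L,1)$.

In the dense case, the product of all features behaves as one more feature. We put $(n,b)=(D+1,2)$ and append the entries
$$F_{j,D+1}=\prod_{a\le D}F_{ja},\qquad c_{D+1}=(-1)^{(D-1)/2}\prod_{a\le D}c_a .$$
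This changes $x=F_j\cdot c$ into $x+(-1)^{(x-1)/2}$, which has the same sign and is congruent to $2$ modulo $4$.

In both cases, $X_j=F_j\cdot c$ is now an odd multiple of $b$ and $\xi_j=\operatorname{sign}X_j$. Put $\Lambda'=\min\{\Lambda,L\}$.

**Proposition 4.** *There is $\delta_0>0$ such that, for each $i$, the following holds with probability $1-o(1)$ over $F$. For every odd multiple $\sigma$ of $b$ with $0<\sigma\le\delta_0\sqrt{\Lambda'}$, and every $Q$ of degree at most $k$ in $(s_j)_{j\ne i}$,*
$$\mathbb P_c\big(\xi_iQ(\xi)\le0\ \big|\ |X_i|=\sigma\big)\ge\delta_0 .$$

**Proof of Theorem 1 from Proposition 4.** Take $C$ so large that $\delta_0\sqrt{\Lambda'}\ge2$. The probability $\beta=\mathbb P_c(|X_i|\le\delta_0\sqrt{\Lambda'})$ does not depend on $F$ or $i$, and $\beta\ge\delta\varepsilon_*$. In particular $N\beta\to\infty$.

Let $Z(c)$ count the neurons with $|X_i|\le\delta_0\sqrt{\Lambda'}$. For fixed $c$ it is binomial with parameters $N,\beta$, so $\mathbb E_F\mathbb E_c(Z-N\beta)^2\le N\beta$. By Markov's inequality, with probability $1-o(1)$ we have $\mathbb E_cZ^2\le2(N\beta)^2$, and the conclusion of Proposition 4 holds for at least half of the neurons.

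For any network, let $Z'\le Z$ count the unstable neurons among those counted by $Z$. Then $\mathbb E_cZ'\ge\delta_0N\beta/4$. The Paley–Zygmund inequality gives $\mathbb P_c(Z'\ge\delta_0N\beta/8)\ge\delta_0^2/128$. ∎

To prove Proposition 4, fix $i$ and multiply the column $f_a$ and the entry $c_a$ by $F_{ia}$, for every $a$. Row $i$ becomes $(1,\dots,1)$, the other rows keep their joint law, and $X_i=\sum_ac_a$. Given $X_i=\sigma$, the vector $c$ is uniform among those with $n$ nonzero entries $\pm1$ and sum $\sigma$. In the dense case this holds because the sum modulo $4$ determines the product of the entries.

Below, $j$ ranges over the rows other than $i$, and $t_j=X_j/\sqrt n$.

## Appendix C: An equivalent model with independent noise

### 1. Windows

Polynomials in a very sparse vector can have heavy tails. We avoid this by confining the support. In the diluted case, a *window* $T$ is a sequence of $n$ disjoint ordered pairs of columns, called *blocks*. In the dense case there is one window, whose blocks are the $n$ single columns.

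Under $\mathbb P_{T,\sigma}$, we form $c$ by choosing one column from each block, independently and uniformly, and giving these columns uniform signs conditioned to sum to $\sigma$. If $T$ is uniform, $c$ has the original law given $X_i=\sigma$.

Call $T$ *regular* if the following holds for every set $I$ of $4k$ rows other than $i$. Each possible sign pattern of the submatrix $I\times\text{block}$ occurs in a fraction of the blocks that is within $n^{-1/3}$ of uniform. By Hoeffding's inequality and a union bound, a fixed window is regular with probability at least $1-CN^{4k}e^{-\delta n^{1/3}}=1-o(1)$. The appended column changes each count by at most one.

In the rest of this appendix, $T$ is regular, $\sigma$ is an odd multiple of $b$ with $|\sigma|\le\sqrt n$, and $\mathbb E=\mathbb E_{T,\sigma}$.

### 2. Replacing the activation function

The variables $t_j$ take values in $b(2\mathbb Z+1)/\sqrt n$. On this set define
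$$\omega(t)=\frac{2b}{\sqrt{2\pi n}}\,e^{-t^2/2},\qquad\langle g\rangle=\sum_t\omega(t)g(t).$$
Write $g\equiv\tilde g$ if $\langle t^m(g-\tilde g)\rangle=0$ for $0\le m\le\ell$, where $\ell=\ell(p,\gamma)$ is chosen in the next proof.

**Lemma 5.** *Let $|I|\le4k$, and suppose that $g_j\equiv\tilde g_j$ for $j\in I$, all these functions being bounded in modulus by $M(1+|t|)^M$. Then*
$$\mathbb E\prod_{j\in I}g_j(t_j)=\mathbb E\prod_{j\in I}\tilde g_j(t_j)+O_M(N^{-9k}).$$
*Moreover, each fixed moment of $t_j$ is bounded.*

*Proof.* We derive a lattice Edgeworth expansion in the usual way [16]. Take $|I|=4k$, and first let the $n$ signs be independent. Then $X=(X_j)_{j\in I\cup\{i\}}$ is a sum of $n$ independent, bounded, symmetric vectors. The law of each is determined by the pattern of its block.

The differences between values of a summand, over all patterns, generate a lattice $\Gamma$. For $b=1$ it is $(2\mathbb Z)^{4k+1}$. For $b=2$ it is the sublattice of vectors whose coordinates agree modulo $4$. The vector $X$ lies in one coset of $\Gamma$. The points of this coset with $X_i=\sigma$ are exactly those whose other coordinates are odd multiples of $b$.

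Let $\Phi$ be the characteristic function of $X$. The product of one factor for each pattern is the characteristic function of a fixed law whose differences generate $\Gamma$. Its modulus is at most $e^{-\delta|\zeta|^2}$ on the Voronoi cell of $2\pi\Gamma^*$. By regularity, $|\Phi(\zeta)|\le e^{-\delta n|\zeta|^2}$ on that cell. In the inversion formula we may therefore keep only $\zeta=u/\sqrt n$ with $|u|\le\log n$, at a cost smaller than any power of $n$.

Fix $B=2k+2+9k/\gamma$. In this range, Taylor expansion gives
$$\log\Phi(u/\sqrt n)=-|u|^2/2+W(u)+O(n^{-B-1}),$$
where $W$ is a polynomial of bounded degree. Its quadratic coefficients are $O(n^{-1/3})$ by regularity, and the others are $O(1/n)$. Expand $e^W$ to a sufficient finite order, invert, and divide by $\mathbb P(X_i=\sigma)\asymp n^{-1/2}$. This gives
$$\mathbb P_{T,\sigma}\big((t_j)_{j\in I}=x\big)=R(x)\prod_{j\in I}\omega(x_j)+O(n^{1/2-B}),\tag{2}$$
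where $R$ is a polynomial with bounded coefficients and with degree at most some $\ell(p,\gamma)$.

Hoeffding's inequality gives $\mathbb P_{T,\sigma}(|t_j|>x)\le C\sqrt n\,e^{-x^2/2}$. So we need (2) only at the $O((\sqrt n\log n)^{4k})$ points with all $|x_j|\le\log n$. Summed against our functions, its error term contributes $O_M(N^{-9k})$. Its main term, summed over all $x$, depends on $g_j$ only through $\langle t^mg_j\rangle$ for $m\le\ell$. The same summation bounds the moments. ∎

**Lemma 6.** *There are a constant $\lambda\in(0,1)$, a polynomial $A$ with bounded degree and coefficients, and a function $v$ with $\lambda\le v\le3\lambda$, such that*
$$A\equiv\operatorname{sign},\qquad A^2+v\equiv1 .$$

*Proof.* The functions $t^m$ and $t^m\operatorname{sign}t$, for $0\le m\le\ell$, are linearly independent on $[-1,1]$. Their Gram matrix for $\omega$ restricted to $[-1,1]$ therefore converges to a positive definite matrix. Hence we can prescribe all the numbers $\langle t^m\psi\rangle$ and $\langle t^m\psi\operatorname{sign}\rangle$ by taking for $\psi$ a combination of these functions, cut off outside $[-1,1]$. Then $\|\psi\|_\infty$ is at most $C$ times the largest prescribed modulus.

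Choose in this way $\psi\equiv0$ with $\psi\operatorname{sign}\equiv1$. Fix $\lambda\in(0,1)$ with $\lambda\|\psi\|_\infty^2\le1/2$, and put $\varphi=\operatorname{sign}-\lambda\psi$. Then
$$\varphi\equiv\operatorname{sign},\qquad\varphi^2+(2\lambda-\lambda^2\psi^2)\equiv1 ,$$
and the bracket lies between $3\lambda/2$ and $2\lambda$.

It remains to replace $\varphi$ by a polynomial. As $n\to\infty$, $\varphi$ converges uniformly to a bounded, piecewise continuous function. Polynomials are dense in Gaussian $L^4$. For any $\theta\in(0,1)$, convergence of Riemann sums thus gives a fixed polynomial $A_0$ with $\langle(A_0-\varphi)^4\rangle\le\theta^4$ for large $n$.

Add to $A_0$ the $L^2(\omega)$ projection of $\varphi-A_0$ on the polynomials of degree at most $\ell$. This yields $A\equiv\varphi$ with $\langle(A-\varphi)^4\rangle\le C\theta^4$. The numbers $\langle t^m(A^2-\varphi^2)\rangle$, $m\le\ell$, are $O(\theta)$. So $A^2-\varphi^2\equiv\chi$ for some $\chi$ with $\|\chi\|_\infty\le C\theta$. Choose $\theta$ so that this is at most $\lambda/2$, and set $v=2\lambda-\lambda^2\psi^2-\chi$. ∎

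### 3. Moments of an arbitrary field

We use hypercontractivity in the following form.

**(H)** For fixed $d$ and $m$, polynomials of degree at most $d$ satisfy $\|\cdot\|_m\le C\|\cdot\|_2$, with $C$ independent of the dimension. This holds for independent copies of a fixed two-valued variable [17]. It also holds for uniform sign vectors with a prescribed fraction of plus signs in $[1/4,3/4]$ [18]. By Minkowski's inequality it holds on the product of two such spaces.

For a vector $x$ and a set $S$, write $x_S=\prod_{j\in S}x_j$. Given a nonzero $Q$ of degree at most $k$, define
$$y_j(c)=A(t_j),\qquad V_S=(\partial_SQ)(y),\qquad\mathcal N^2=\sum_S\mathbb EV_S^2 ,$$
where $\partial_S=\prod_{j\in S}\partial_j$. Taylor's formula reads
$$Q(s)=\sum_SV_S\,(s-y)_S .\tag{3}$$
The vector $V=(V_S)$ is nonzero for every $y$, because it contains the top coefficients of $Q$. Each $V_S$ has bounded degree in the signs and block choices that define $c$, so (H) applies to it.

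**Lemma 7.** *Uniformly in $Q$,*
$$|\mathbb EQ(\xi)-\mathbb EV_\emptyset|\le C\mathcal N/N,\qquad\mathbb EQ(\xi)^2\ge\delta\mathcal N^2,\qquad\mathbb EQ(\xi)^4\le C\mathcal N^4 .$$

*Proof.* By (3), the coefficient of $s_S$ in $Q$ is $\sum_{U\supseteq S}V_U(-y)_{U\setminus S}$. Taking expectations bounds it by $CN^k\mathcal N$. The absolute values of all coefficients therefore sum to at most $CN^{2k}\mathcal N$. For $m\le4$, we may apply Lemma 5 to each monomial of $Q(\xi)^m$, with total error $O(\mathcal N^m/N)$.

For $m=1$, replacing $\operatorname{sign}$ by $A$ gives the first claim.

For $m=2$, replace $\xi_j$ by $y_j$ where it occurs once, and $\xi_j^2=1$ by $y_j^2+v(t_j)$ where it occurs twice. These are the first two moments of $y_j+\sqrt{v(t_j)}\,\zeta_j$, for independent signs $\zeta_j$. By (3),
$$\mathbb EQ(\xi)^2=\sum_S\mathbb E\Big[V_S^2\prod_{j\in S}v(t_j)\Big]+O(\mathcal N^2/N)\ge\tfrac12\lambda^k\mathcal N^2 .$$

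For $m=4$, replace odd powers of $\xi_j$ by $y_j$ and leave even powers equal to $1$. The result is the average of $Q(s)^4$ under the signed product measure that gives weight $(1\pm y_j)/2$ to $s_j=\pm1$. Its centered moments are polynomials in $y_j$, and the first one vanishes. Inserting (3), and using Hölder's inequality and (H), we get
$$\mathbb EQ(\xi)^4\le C\sum_{S_1,\dots,S_4}^{*}\ \prod_{l=1}^4\|V_{S_l}\|_2+O(\mathcal N^4/N).$$
The star restricts the sum to quadruples in which no index occurs exactly once.

Now let the $\zeta_j$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. They are centered, and their moments of orders $2,3,4$ are at least $1$. The starred sum is therefore at most $\mathbb E\big(\sum_S\|V_S\|_2\,\zeta_S\big)^4$. By (H), this is at most $C\mathcal N^4$. ∎

## Appendix D: Crossing the threshold of a neuron

### 1. Conditions on the features

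For a set $Y$ of columns and $1\le m\le k$, let $F^{(m)}_Y$ be the matrix with entries $\prod_{j\in U}F_{ja}$. Here $a\in Y$, and $U$ runs over the sets of $m$ rows other than $i$. For fixed $Y$, with probability $1-O(1/N)$,
$$\|F^{(m)}_Y\|_{\rm op}^2\le C(|Y|+N^m)\qquad(1\le m\le k).\tag{4}$$

This follows from Corollary 2 of [19], which implies the following. Take $M\ge2d$ independent copies $x_a$ of a centered isotropic vector in $\mathbb R^d$, whose projections on unit vectors have uniformly bounded fifth moments. Then $\|\sum_ax_ax_a^{\mathsf T}\|_{\rm op}\le C(M+\max_a|x_a|^2)$ with probability at least $1-1/d$.

Our columns are centered and isotropic, have squared norm $d=\binom{N-1}m$, and satisfy the moment condition by (H). If there are fewer than $2d$ of them, we add independent ones. The appended column increases the squared operator norm by at most $N^m$.

By Markov's inequality, with probability $1-o(1)$ the matrix $F$ has three properties:

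- the bound (4) holds for the set of all columns;
- it holds for a fraction $1-o(1)$ of the supports of $c$, which we call *good*;
- a fraction $1-o(1)$ of the windows are regular.

None of them involves $Q$ or $\sigma$. We fix such an $F$.

### 2. Choice of the interpolation orders

Let $r$ be the largest integer in $\{0,\dots,q\}$ with $L\rho^r\ge\Lambda'/2$. If $r=q$, put $\nu=0$. Otherwise put $\nu=k-2r$. In the latter case $L\rho^{r+1}<\Lambda/2$, so the term $r+1$ of (1) gives $(D-L)\rho^\nu>\Lambda/2$. This is impossible for dense data.

Thus $\nu=0$ in the dense case, and in all cases
$$\nu+2r\ge k,\qquad\frac{\rho^{-m}}L\le\frac2{\Lambda'}\quad(1\le m\le r),\qquad\frac{\rho^{-m}}D\le\frac2{\Lambda'}\quad(1\le m\le\nu).\tag{5}$$
Define
$$\mathcal I=\{(0,m):1\le m\le\nu\}\cup\{(\pm1,m):1\le m\le r\}.$$

### 3. One move

Fix $Q\ne0$ and an odd multiple $\sigma$ of $b$ with $0<\sigma\le\sqrt n$. Draw a uniform window $T$, and then $c^+$ from $\mathbb P_{T,\sigma}$. A *move* changes $b$ uniformly chosen entries $+1$ into $-1$. After $\sigma/b$ moves we reach a vector $c^-$ whose law given $T$ is $\mathbb P_{T,-\sigma}$. The support never changes, and each $t_j$ varies by at most $2$ along the path.

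With $K=\deg A$, put
$$w_j=(1+|t_j(c)|)^K,\qquad|V|_c^2=\sum_Sw_S^2V_S^2 .$$
The norms attached to the points of the path, and to the midpoints of its moves, are equivalent up to a constant factor. Also, $|A'|$ and $|A''|$ are at most $Cw_j$ within distance $2$ of $t_j$.

Consider one move $c\to c'$, and put $c(1)=c$, $c(-1)=c'$ and $c(0)=(c+c')/2$. Define
$$\Delta=\frac{y(c)-y(c')}2,\qquad V_S(x)=(\partial_SQ)\Big(\frac{y(c)+y(c')}2+x\Delta\Big).$$
Then $V(x)$ is a vector of polynomials of degree at most $k$, and
$$V_S^{(m)}(x)=m!\sum_{|U|=m,\ U\cap S=\emptyset}V_{S\cup U}(x)\,\Delta_U .\tag{6}$$

In the next lemma we do not condition on $T$. The law of $(c,c')$ is then invariant under permutations of the coordinates.

**Lemma 8.** *Let $(x,m)\in\mathcal I$, and suppose that the support is good if $x=\pm1$. Then $V(x)$ is determined by $c(x)$, and*
$$\mathbb E\Big[\,|V^{(m)}(x)|_{c(x)}^2\ \Big|\ c(x)\Big]\le\frac C{\Lambda'}\,|V(x)|_{c(x)}^2 .$$

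*Proof.* Evaluate $t_j$ and $w_j$ at $c(x)$. We show that, for any numbers $W_U$ determined by $c(x)$,
$$\mathbb E\Big[\Big(\sum_{|U|=m}W_U\Delta_U\Big)^2\ \Big|\ c(x)\Big]\le\frac C{\Lambda'}\,\Sigma,\qquad\Sigma=\sum_Uw_U^2W_U^2 .\tag{7}$$
The lemma follows by applying (7) to (6), multiplying by $w_S^2$ and summing over $S$. Indeed, a set of size at most $k$ splits as $S\cup U$ in at most $2^k$ ways.

*The midpoint.* This case arises only for diluted data. Given $c(0)$, the flipped column $a$ is uniform among the $D-L+1\ge D/2$ zeros of $c(0)$. The values $y_j(c)$ and $y_j(c')$ are $A(t_j\pm F_{ja}/\sqrt n)$. Their average does not depend on $a$, so $V(0)$ is determined by $c(0)$.

Moreover $\Delta_j=d_jF_{ja}$, where $d_j$ does not depend on $a$ and $|d_j|\le Cw_j/\sqrt n$. By (4) for the set of all columns, the left side of (7) is at most
$$\frac{C(D+N^m)}{D\,n^m}\,\Sigma\le C\Big(\frac1L+\frac{\rho^{-m}}D\Big)\Sigma .$$
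Now (5) gives (7).

*The endpoints.* By symmetry take $x=1$. Clearly $V(1)$ is determined by $c$. Given $c$, the flipped columns are uniform among its plus entries, of which there are more than $n/3+1$. Taylor's formula gives
$$\Delta_j=d_j\sum_{a\text{ flipped}}F_{ja}+O(w_j/n),\qquad d_j=A'(t_j)/\sqrt n .$$

Expand the product $\Delta_U$. The terms that contain a remainder total $O(w_Un^{-(m+1)/2})$. By the Cauchy–Schwarz inequality, their contribution to the left side of (7) is at most $CN^mn^{-m-1}\Sigma$.

For $b=1$, the remaining term obeys the same bound, by (4) for the support and $n\le2N$.

For $b=2$, let $a,a'$ be the flipped columns, in random order. Group the remaining terms by the number $o$ of factors taken from column $a$. Each group has the form
$$\sum_{|U_1|=o}\Big(\sum_{\substack{|U_2|=m-o\\U_2\cap U_1=\emptyset}}W_{U_1\cup U_2}\,d_{U_1\cup U_2}\prod_{j\in U_2}F_{ja'}\Big)\prod_{j\in U_1}F_{ja}.$$
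Exchanging $a$ and $a'$ if necessary, we may assume $o\ge1$. Fix $a'$, average the square over $a$ using (4), and apply the Cauchy–Schwarz inequality to the inner sum. The result is at most $C(N^o/n)\,N^{m-o}n^{-m}\Sigma$.

All contributions are thus at most $C(\rho^{-m}/L)\Sigma$, and (5) again gives (7). ∎

### 4. Interpolation along the path

For each move put
$$R=\sum_{(x,m)\in\mathcal I}\frac{|V^{(m)}(x)|_{c(x)}}{|V(x)|_{c(x)}},$$
and let $\mathcal R$ be the sum of $R$ over all moves. Lemma 8 gives
$$\mathbb E\big[\mathcal R\,\mathbf 1_{\text{good support}}\big]\le C\sigma/\sqrt{\Lambda'}.\tag{8}$$

The derivative $V'$ has degree at most $k-1$. The values $V^{(m)}(x)$, for $(x,m)\in\mathcal I$, give $\nu+2r\ge k$ Hermite interpolation conditions on it, so they determine it linearly. Writing $|\cdot|$ for the norm at $c^+$, we obtain
$$\max_{[-1,1]}|V'|\le C\max_{(x,m)\in\mathcal I}|V^{(m)}(x)|\le CR\max_{[-1,1]}|V| .$$
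If $R$ is smaller than a suitable constant, this implies $\max|V|\le2|V(1)|$, and hence $|V(1)-V(-1)|\le CR\,|V(1)|$.

Let $V^\pm$ be the vectors $V$ at $y(c^\pm)$. Iterating the last bound along the path gives, for every sufficiently small constant $\theta>0$,
$$\mathcal R\le\theta\quad\Longrightarrow\quad|V_\emptyset^+-V_\emptyset^-|\le|V^+-V^-|\le C\theta\,|V^+| .\tag{9}$$

### 5. Proof of Proposition 4

The claim is trivial for $Q=0$. Suppose that it fails for some $Q\ne0$ and some $\sigma\le\delta_0\sqrt{\Lambda'}$. We choose $\theta$ first and $\delta_0$ afterwards. The other constants depend on neither.

By Markov's inequality, at least half of the windows satisfy
$$\mathbb P_{T,\sigma}\big(Q(\xi)\le0\big)+\mathbb P_{T,-\sigma}\big(Q(\xi)\ge0\big)\le4\delta_0 .\tag{10}$$
By (8), $\mathbb P(\mathcal R>\theta)\le C\delta_0/\theta+o(1)$, which is at most $\theta^2/4$ for small $\delta_0$. So at least three quarters of the windows satisfy $\mathbb P(\mathcal R>\theta\mid T)\le\theta^2$. Fix a regular window with both properties. Write $\mathbb E_\pm$ and $\mathcal N_\pm$ for the quantities of Appendix C at $(T,\pm\sigma)$.

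The two means of the field are close. Hölder's inequality and (H) give $\mathbb E_+|V^+|^2\le C\mathcal N_+^2$. Use (9) on the event $\mathcal R\le\theta$, the Cauchy–Schwarz inequality on its complement, and the first claim of Lemma 7. This gives
$$\mathbb E_+Q(\xi)-\mathbb E_-Q(\xi)\le\big(C\theta+o(1)\big)(\mathcal N_++\mathcal N_-).\tag{11}$$

On the other hand, (10) forces them apart. Under either measure, Hölder's inequality and Lemma 7 give
$$\|Q(\xi)\|_1\ge\frac{\|Q(\xi)\|_2^3}{\|Q(\xi)\|_4^2}\ge\delta_1\mathcal N_\pm$$
for a constant $\delta_1>0$. By (10) and the Cauchy–Schwarz inequality,
$$\pm\,\mathbb E_\pm Q(\xi)\ge\|Q(\xi)\|_1-4\sqrt{\delta_0}\,\|Q(\xi)\|_2\ge\big(\delta_1-C\sqrt{\delta_0}\big)\mathcal N_\pm .$$
The sum of these two inequalities contradicts (11) when $\theta$, and then $\delta_0$, are small enough. This proves Proposition 4 and completes the proof of Theorem 1. ∎

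## Appendix E: Learning from examples

**Proof of Corollary 3.** Fix $F$ and $i$. As $h_i$ varies, the sets $\{c:\xi_ih_i(\xi)\le0\}$ form a class of VC dimension at most $d=N^{p-1}$. We use the $\varepsilon$-net theorem [20]: with probability at least $1-N^{-2}$, every set in such a class that is missed by $P\ge d$ independent samples has measure at most $C(d\log P+\log N)/P$.

In both parts $P$ is polynomial in $N$. A union bound over $i$ shows that, with probability at least $1-1/N$, every network that stores the training set satisfies
$$\varepsilon(h)\le CN^{p-1}\frac{\log N}P .\tag{12}$$

In case (i), Theorem 2 shows that the energy of Appendix A fails to store the training set with probability at most $CPNe^{-\delta(\log N)^{1+1/p}}=o(1)$. Storage is a system of $NP$ strict homogeneous linear inequalities in the coefficients of the energy. After rescaling, it is a linear program of polynomial size. By (12), for any network that stores the training set, the fraction of examples that are not fixed points is at most $N\varepsilon(h)\le C/\log N$.

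In case (ii), (12) would give $\varepsilon(h)\le C\varepsilon_*/\log N$, which contradicts Theorem 1. ∎
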